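# The Square-Root Exponent of Interior-Point Methods Is Optimal Unless All Narrow Circuits Parallelize

Claude

*Autonomous unpublished manuscript*

## Abstract

From a well-centered start, interior-point methods (IPMs) reduce the duality gap of a linear program (LP) with $n$ variables and $m$ equations by a factor $\epsilon$ in $O(\sqrt n\log(1/\epsilon))$ iterations. We give a conditional proof that the exponent $1/2$ cannot be lowered.

The main construction is unconditional. It turns a Boolean circuit with $T$ layers and width at most $2^{(\log T)^{1/3}}$ into a sparse LP with $T^{2+o(1)}$ variables, data in $\{0,\pm1\}$, and an explicit well-centered start. A solution of accuracy $1/n$ reveals the output of the circuit.

Assume that for no $\beta>0$ can all such circuits be evaluated in parallel time $O(T^{1-\beta})$ by polynomially many processors. Then no method whose iterations take polynomial work and $n^{o(1)}$ parallel time guarantees accuracy $1/n$ in $O(n^{1/2-\beta})$ iterations. Under the same assumption, when $n\gg m$, parallel time $m^{1/2-\beta}n^{o(1)}$ does not suffice even to discard a fixed fraction of the columns while preserving the optimal value to within $1/n$.

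# Chapter 1. Introduction

Since the work of Karmarkar [13], the cost of linear programming has been studied as the number of interior-point iterations times the cost of one iteration. For a constraint matrix $A\in\mathbb R^{m\times n}$, Renegar [20] brought the first factor down to $O(\sqrt n\log(1/\epsilon))$. Lee and Sidford [14] replaced $\sqrt n$ by $\sqrt m$, up to logarithmic factors. In practice, codes based on Mehrotra's method [16] usually stop after a few dozen iterations, and it is natural to hope for a method with a smaller exponent.

The second factor is dominated by the normal matrix $AD^2A^T$. When $n\gg m$, it can be reduced by using only a working set $Q$ of columns. Dantzig and Ye [7] build such a set up, Ye [27] builds it down, and Tits, Absil and Woessner [24] and Winternitz et al. [26] choose it afresh at each primal-dual iteration. Nicholls [18] carries the idea to infeasible predictor-corrector methods. That dissertation leaves open the complexity of a reduced version of Potra's method [19]. It also asks what could be gained from a better rule for $Q$, a better update, or a better initial point.

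We ask how much *any* such design can gain in the worst case. The ingredients of these algorithms are sorting, matrix products, linear solves and ratio tests, and all of them run in polylogarithmic parallel time. A method with few iterations is therefore a fast parallel algorithm. We show that a fast parallel algorithm for LP would speed up computations that are believed to be inherently sequential.

Call a circuit with $T$ layers *narrow* if its width is at most $2^{(\log T)^{1/3}}$. Assumption (A1) of Section 2.3 says that narrow circuits admit no polynomial parallel speedup. We prove three results.

1. A narrow circuit can be encoded in an LP of size $T^{2+o(1)}$ that tolerates inverse-polynomial error (Theorem 3.1). This needs no assumption.
2. Under (A1), no polynomial-work algorithm solves LPs to accuracy $1/n$ in parallel time $O(n^{1/2-\beta})$, for any $\beta>0$ (Theorem 4.1). The same bound holds for the iteration count of every method built from the ingredients above (Corollary 4.1). On the hard instances, $O(\sqrt n\log n)$ iterations suffice.
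3. Under (A1), finding a working set of at most $\theta n$ columns that preserves the optimal value to within $1/n$ cannot be done in parallel time $m^{1/2-\beta}n^{o(1)}$. This holds for every fixed $\theta<1$, even when $n$ is a large power of $m$ (Theorem 4.2).

Earlier iteration lower bounds concern particular families of methods. Todd and Ye [25] treat long-step primal-dual algorithms, and Deza, Nematollahi and Terlaky [8] treat methods that follow the classical central path. Allamigeon et al. [1], [2] show that barrier path-following is not strongly polynomial, using data of exponential bit length. Bounds in streaming and communication models, such as those of Assadi, Karpov and Zhang [3], limit access to the data. Here the method may read all the data and need not follow any path.

The closest earlier work is on P-completeness. Dobkin, Lipton and Reiss [9] showed that LP is P-hard, and Serna [22] extended this to approximation. The gate-by-gate formulation behind such results is not robust, since an infeasibility of $2^{-T}$ can change its output. Feige and Kilian [10] and Kalai, Raz and Rothblum [12] gave proof systems that keep errors small over long computations. Kalai, Raz and Regev [11] deduced that approximating LP over a fixed polyhedron is P-hard under polylogarithmic-space reductions. Such reductions allow quasi-polynomial size, so they give no bound polynomial in $n$. For narrow circuits we obtain size $T^{2+o(1)}$, which is what is needed to meet the IPM bound.

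Several ideas are borrowed. Our LP is a system of local distributions in the style of Sherali and Adams [23]. Tracking an encoding of each layer, in order to limit the growth of errors, follows [10] and [12]. The polynomial step in our encoding resembles a round of the sum-check protocol [15]. Proving a parallel running time optimal through a size-sensitive reduction is due to Condon [6]. The two devices that give the exponent $2$ are a code whose small agreement is certified by a small LP (Lemma 3.2) and a hierarchy of addresses (Lemma 3.4).

Chapter 2 describes the LPs, the model and the assumption. Chapter 3 gives the construction and its error analysis. Chapter 4 derives the lower bounds, and Chapter 5 concludes.

# Chapter 2. Background

This chapter fixes the class of LPs, the meaning of an iteration, and the assumption. Logarithms are to base $2$, and $e$ is the vector of ones.

## 2.1 The Primal-Dual LP

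### 2.1.1 Table LPs

Consider the pair

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},\tag{2.1}$$

with optimal value OPT. A working set $Q\subseteq\{1,\dots,n\}$ is *sufficient* if some feasible $x$ supported in $Q$ has $c^Tx\le \mathrm{OPT}+1/n$.

Our hard instances have a simple form. A *table LP* has variables $x=(p,g^+,g^-)\ge0$, where $p$ is partitioned into blocks called *tables*. It reads

$$\min\ \bar c^{\,T}p+e^T(g^++g^-)\quad\text{subject to}\quad\text{each table sums to }1,\quad Mp+g^+-g^-=0.\tag{2.2}$$

Here $\bar c$ is a $0/1$ vector. Each row of $M$ has some entries $+1$ in one table, some entries $-1$ in another, and zeros elsewhere.

### 2.1.2 Initial Point

**Lemma 2.1:** *A table LP with $n\ge20$ has full row rank. It has an explicit strictly feasible point $(x,y,s)$, with rational entries of $O(\log n)$ bits, such that $\mu=x^Ts/n\le n+1$ and $\|XSe-\mu e\|_2\le\mu/4$. Here $X=\operatorname{diag}(x)$ and $S=\operatorname{diag}(s)$.*

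*Proof.* Each row involving $M$ has its own columns in $g^\pm$, and the other rows have disjoint supports. This gives the rank.

Let $p$ be uniform on each table, so that $\|Mp\|_\infty\le1$, and put $g^\pm=ne\mp Mp/2$. Give the row of a table with $\nu$ entries the multiplier $-n\nu$, and give all other rows the multiplier $0$. The dual slack of an entry $p_j$ of that table is $\bar c_j+n\nu$, and the slack of each entry of $g^\pm$ is $1$.

Every product $x_js_j$ thus lies in $[n-1,n+1]$. Hence

$$\|XSe-\mu e\|_2\le\|XSe-ne\|_2\le\sqrt n\le\mu/4.\qquad\blacksquare$$

From such a point, the method of Mizuno, Todd and Ye [17] stays feasible and multiplies the duality gap by $1-\Omega(1/\sqrt n)$ at each iteration. It therefore reaches a gap of $1/n$ on every table LP in $O(\sqrt n\log n)$ iterations.

## 2.2 Iterations and Parallel Time

A *parallel algorithm* is a logspace-uniform family of Boolean circuits of polynomial size and bounded fan-in. Its *depth* is its parallel running time. All statements below also hold if uniformity is dropped throughout.

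An *iterative method* keeps a state of $n^{O(1)}$ bits. Its initialization, each of its iterations, its stopping test and its output are computed by parallel algorithms of depth $n^{o(1)}$.

Sorting, matrix multiplication and the solution of a rational linear system all have polylogarithmic depth (see [4] for the last). One iteration may therefore rank the ratios $x_j/s_j$, select $Q$, solve polynomially many normal systems side by side, apply $n^{o(1)}$ successive correctors, and round the result. In particular, the definition covers the algorithms of [16]–[19], [24] and [26], with iterates rounded to polynomially many bits. If a step is recomputed after a blocking constraint is added, the recomputation counts as an iteration.

## 2.3 Narrow Circuits

A *circuit of length $T$ and width $W$* has layers $u_0,\dots,u_T\in\{0,1\}^W$. The layer $u_0$ is given. Each bit $u_t(j)$ with $t\ge1$ is a specified Boolean function of two specified bits of $u_{t-1}$. To *evaluate* the circuit is to compute $u_T(1)$ from this description. The circuit is *narrow* if $W\le2^{(\log T)^{1/3}}$.

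**Assumption:**

**(A1)** For no $\beta>0$ is there a parallel algorithm that evaluates all narrow circuits in depth $O(T^{1-\beta})$.

This is a worst-case form of the assumption behind time-lock puzzles [21] and verifiable delay functions [5]. Take any polynomial-time map on $\lambda$-bit strings, such as a hash function or squaring modulo a $\lambda$-bit integer. Iterating it $t=2^{(\log\lambda)^4}$ times gives a narrow circuit of length $t^{1+o(1)}$. If (A1) failed, every such iteration could be done in depth $t^{1-\Omega(1)}$, with a number of processors quasi-polynomial in $\lambda$.

Some assumption is needed, because an unconditional polynomial depth bound for LP would prove $\mathrm P\ne\mathrm{NC}$.

## 2.4 Summary

Table LPs are solved to accuracy $1/n$ in $O(\sqrt n\log n)$ iterations, and $K$ iterations of an iterative method have depth $Kn^{o(1)}$. We next show that a table LP can carry out $n^{1/2-o(1)}$ layers of a narrow circuit.

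# Chapter 3. A Robust LP for a Narrow Circuit

## 3.1 Overview

It helps to picture a nearly optimal point as the true run of the circuit mixed with a small mass of false runs. Where false and true mass meet at a gate, some of the true mass can be corrupted. In the gate-by-gate LP, the false mass can double at every layer.

We attach *fingerprints* to each layer, which lower the rate of corruption. We also give each step an *address*, computed from fingerprints of earlier layers, and keep separate variables for each value of the address. A false run then meets the true run at few steps. There are about $T$ steps and about $T$ address values for each, which accounts for the size.

This picture is only motivation. The proofs use nothing but linear inequalities on the tables.

## 3.2 The Construction

### 3.2.1 Parameters

Throughout, $T$ exceeds a sufficiently large absolute constant. Put $L=\log T$ and

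$$w=\lceil L^{1/3}\rceil,\quad W=2^w,\quad \ell=4\lceil L^{0.45}\rceil,\quad q=2^\ell,\quad r=q^{\ell/4},\quad R=q^\ell=r^4,$$

$$H=\lceil L/\log r\rceil,\quad T'=r^H,\quad \Gamma=(8\ell)^{\ell w},\quad G=5W\Gamma^2.$$

Pad the circuit to width $W$, and extend it to length $T'\le rT$ with layers that copy their input.

We have $H+1=O(L^{0.1})$ and $\log(8G)=O(L^{0.45+1/3}\log L)$. Their product is $O(L^{0.89})$, whereas $\log r=\Theta(L^{0.9})$. Therefore

$$2(8G)^{H+1}\le r^2.\tag{3.1}$$

In particular, $W\le\Gamma\le G\le R/2$.

### 3.2.2 Wires

A *wire* is a named quantity with a finite range. Its *gate* is an equation that gives its value in terms of at most three other wires. Each bit $u_t(j)$ is a wire, and the gate of $u_0(j)$ prescribes its given value.

We add further wires to each layer $t$. Let $\mathbb F$ be the field with $q$ elements. For a word $\pi$ over $\mathbb F$ of length less than $\ell$, let $\bar\pi\in\mathbb F^\ell$ be $\pi$ followed by a $1$ and then by zeros. The map $\pi\mapsto\bar\pi$ is injective.

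Define $z_t(I,\pi)$ for the dyadic intervals $I\subseteq\{1,\dots,W\}$ as follows.

* If $I=\{j\}$ and $\alpha\in\mathbb F^\ell$, then $z_t(I,\alpha)$ is another name for the wire $u_t(j)$. Its value is read as $(u_t(j),0,\dots,0)\in\mathbb F^\ell$.
* Suppose $I$ has halves $I'$ and $I''$. For each word $\pi$ of length less than $\ell$ and each $a\in\mathbb F$, there is a wire with range $\mathbb F^{|\pi|+1}$ and gate

$$z_t(I,\pi a)=\big(z_t(I,\pi),\ \varphi(a)\big).\tag{3.2}$$

Here $\varphi$ is the polynomial of degree less than $2\ell$ whose coefficient list is $z_t(I',\bar\pi)$ followed by $z_t(I'',\bar\pi)$. For the empty word, $z_t(I,\pi)$ is the empty vector and is not a wire.

Write $z_t(\pi)$ for $z_t(\{1,\dots,W\},\pi)$. The $R$ wires $z_t(\alpha)$ with $\alpha\in\mathbb F^\ell$ are the *fingerprints* of layer $t$.

The gates determine a *true value* for every wire. We write $\mathrm{ok}\,z$ for the event that $z$ has its true value, and $\mathrm{bad}\,z$ for its complement. The empty vector is always ok. True values are used only in the analysis.

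### 3.2.3 Windows and Addresses

A *window of height $h$* is an interval $[ar^h,(a+1)r^h]\subseteq[0,T']$ with $a$ an integer. The *root* is $[0,T']$.

A window $J$ of positive height has $r$ children $J_i=[t_{i-1},t_i]$, and its *layers* are $t_0,\dots,t_r$. The layers of a window of height $0$ are its two endpoints. The *wires of $J$* are all the wires of its layers.

List the words of length $\ell/4$ as $\pi_1,\dots,\pi_r$. The *address* $\kappa(J)$ is a set of wires, defined by

$$\kappa(\text{root})=\emptyset,\qquad \kappa(J_i)=\kappa(J)\cup\{\gamma_i\},\qquad\text{where }\gamma_i=z_{t_0}(\pi_i).$$

Each address wire has $r$ possible values.

### 3.2.4 The LP

Let $\mathcal U$ be the family of all sets $\kappa(J)\cup V$, where $J$ is a window and $V$ consists of at most five wires of $J$. A set that arises in several ways is listed once. The table LP is as follows.

* **Tables.** For each $U\in\mathcal U$ there is a table, with one variable $p_{U,v}$ for each assignment $v$ of values to $U$.
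* **Rows of $M$.** Suppose $z\in U$ and both $U$ and $U'=U\setminus\{z\}$ lie in $\mathcal U$. For each assignment $v'$ to $U'$ there is a row $\sum_{v\text{ extending }v'}p_{U,v}-p_{U',v'}$.
* **Costs.** $\bar c_{U,v}=1$ if $v$ violates a gate all of whose wires lie in $U$. Otherwise $\bar c_{U,v}=0$.

## 3.3 Error Analysis

Fix any $p\ge0$, feasible or not, and put

$$\varepsilon=5\big(\bar c^{\,T}p+\|Mp\|_1\big).$$

Let $E$ be an event that mentions a set $V$ of at most five wires of $J$. Define $P_J[E]$ to be the sum of $p_{\kappa(J)\cup V,\,v}$ over the assignments $v$ in which $E$ holds **and every wire of $\kappa(J)$ is ok**. Commas inside the brackets mean "and". We use three rules.

**(P1)** *Evaluating $P_J[E]$ in the table of $\kappa(J)\cup V'$ instead, where $V'\supseteq V$ consists of at most five wires of $J$, changes it by at most $\varepsilon/5$.*

Indeed, remove the extra wires one at a time. Each removal changes the value by at most the $\ell_1$ norm of the corresponding rows of $Mp$, and different removals use different rows.

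**(P2)** *Suppose that $E$ implies that one of at most three events $E_i$ holds or that a given gate is violated. If at most five wires of $J$ are mentioned in all, then $P_J[E]\le\sum_iP_J[E_i]+\varepsilon$.*

To see this, apply the union bound in the common table. The violating assignments have mass at most $\bar c^{\,T}p\le\varepsilon/5$, and (P1) is used at most four times. The rule also holds with no gate.

**(P3)** *If $E$ mentions at most two wires from the end layers of the child $J_i$, then $P_{J_i}[E]=P_J[\mathrm{ok}\,\gamma_i,\ E]$.*

The two sides are the same sum in the same table.

The first lemma traces a bad wire back to the bits of a layer.

**Lemma 3.1:** *Let $t$ be a layer of $J$. Let $E$ be either the sure event or $\mathrm{ok}\,z$ for a wire $z$ of $J$. For every wire $\zeta$ of layer $t$,*

$$P_J[E,\ \mathrm{bad}\,\zeta]\le\Gamma\Big(\sum_{j=1}^WP_J[E,\ \mathrm{bad}\,u_t(j)]+2\varepsilon\Big).$$

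*If $J=[t,t+1]$, the same bound holds for every wire $\zeta$ of layer $t+1$.*

*Proof.* Let $\tau$ be the layer of $\zeta$. Let $B_h$ be the largest value of $P_J[E,\ \mathrm{bad}\,z_\tau(I,\pi)]$ with $|I|=2^h$. A gate has at most four wires, so (P2) applies to (3.2) in the presence of $E$.

Applying it along the prefixes of $\pi$ gives $B_{h+1}\le\ell(2B_h+\varepsilon)$. Hence $B_{h+1}+\varepsilon\le2\ell(B_h+\varepsilon)$, and $B_h\le\Gamma(B_0+\varepsilon)$ for all $h\le w$.

If $\tau=t$, then $B_0$ is at most the sum in the statement. If $\tau=t+1$, then (P2), applied to the gates of the circuit, bounds $B_0$ by that sum plus $\varepsilon$. $\blacksquare$

The next lemma shows that when one bit is bad, few of the wires $z_t(\pi)$ are ok.

**Lemma 3.2:** *Let $t$ be a layer of $J$, and let $u=u_t(j)$. For $1\le i\le\ell$,*

$$\sum_{\pi\in\mathbb F^i}P_J[\mathrm{bad}\,u,\ \mathrm{ok}\,z_t(\pi)]\le\Gamma\big(P_J[\mathrm{bad}\,u]+R\varepsilon\big).$$

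*Proof.* Put $\xi=P_J[\mathrm{bad}\,u]+R\varepsilon$. Let $I_h$ be the dyadic interval of size $2^h$ that contains $j$, and set

$$S_h=\sum_{\alpha\in\mathbb F^\ell}P_J[\mathrm{bad}\,u,\ \mathrm{ok}\,z_t(I_h,\alpha)].$$

Then $S_0=0$, because $z_t(I_0,\alpha)$ is $u$ itself. Fix $h\ge1$ and set

$$N_i=\sum_{\pi\in\mathbb F^i}P_J[\mathrm{bad}\,u,\ \mathrm{ok}\,z_t(I_h,\pi)].$$

Thus $N_0=P_J[\mathrm{bad}\,u]$ and $N_\ell=S_h$.

Take a word $\pi$ of length less than $\ell$. Let $\zeta_\pi=z_t(I_{h-1},\bar\pi)$, which is one of the two wires that supply the coefficients of $\varphi$ in (3.2). Let $\varphi^*$ be the true value of $\varphi$. For $a\in\mathbb F$, let $E_a$ be the event

$$\mathrm{bad}\,u,\quad \mathrm{ok}\,z_t(I_h,\pi),\quad \varphi(a)=\varphi^*(a).$$

The gate (3.2) and $u$ involve at most five wires. By (P2),

$$P_J[\mathrm{bad}\,u,\ \mathrm{ok}\,z_t(I_h,\pi a)]\le P_J[E_a]+\varepsilon.$$

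All the events $E_a$ mention the same wires, so they are evaluated in one table. In an assignment where $\zeta_\pi$ is bad, $\varphi-\varphi^*$ is a nonzero polynomial and has fewer than $2\ell$ roots. In any other assignment, at most $q$ of the events hold. Summing over $a$, and using (P1) and $2\ell\le q$, we obtain

$$\sum_{a\in\mathbb F}P_J[\mathrm{bad}\,u,\ \mathrm{ok}\,z_t(I_h,\pi a)]\le2\ell\,P_J[\mathrm{bad}\,u,\ \mathrm{ok}\,z_t(I_h,\pi)]+q\,P_J[\mathrm{bad}\,u,\ \mathrm{ok}\,\zeta_\pi]+2q\varepsilon.$$

Therefore

$$N_{i+1}\le2\ell N_i+q\sum_{\pi\in\mathbb F^i}\big(P_J[\mathrm{bad}\,u,\ \mathrm{ok}\,\zeta_\pi]+2\varepsilon\big).$$

There are at most $R/2$ words of length less than $\ell$, and their images $\bar\pi$ are distinct. So the sums on the right, added over all $i<\ell$, total at most $S_{h-1}+R\varepsilon$. Since $q=2^\ell$, every $i\le\ell$ satisfies

$$N_i\le(2\ell)^\ell\big(N_0+qS_{h-1}+qR\varepsilon\big)\le(4\ell)^\ell(S_{h-1}+\xi).$$

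Taking $i=\ell$ gives $S_h+\xi\le(8\ell)^\ell(S_{h-1}+\xi)$, and so $S_h+\xi\le(8\ell)^{\ell h}\xi$. The bound on $N_i$ with $h=w$ is then at most $\Gamma\xi$. $\blacksquare$

We now measure the error in a layer through its fingerprints. Define

$$f_J(t)=\frac1R\sum_{\alpha\in\mathbb F^\ell}P_J[\mathrm{bad}\,z_t(\alpha)].$$

**Lemma 3.3:** *Let $t$ be a layer of $J$.*

*(i) For every $j$, $\ P_J[\mathrm{bad}\,u_t(j)]+R\varepsilon\le4\big(f_J(t)+R\varepsilon\big)$.*

*(ii) Let $1\le i\le\ell$. For each $\pi\in\mathbb F^i$, let $\zeta_\pi$ be any wire to which Lemma 3.1 applies. Then*

$$\sum_{\pi\in\mathbb F^i}P_J[\mathrm{ok}\,z_t(\pi),\ \mathrm{bad}\,\zeta_\pi]\le G\big(f_J(t)+R\varepsilon\big).$$

*Proof.* Write $u=u_t(j)$ and $\xi_j=P_J[\mathrm{bad}\,u]+R\varepsilon$. By (P2), for every $\alpha$,

$$P_J[\mathrm{bad}\,u]\le P_J[\mathrm{bad}\,z_t(\alpha)]+P_J[\mathrm{bad}\,u,\ \mathrm{ok}\,z_t(\alpha)]+\varepsilon.$$

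Averaging over $\alpha$ and using Lemma 3.2 gives $\xi_j\le f_J(t)+(\Gamma/R)\xi_j+(R+1)\varepsilon$. Since $\Gamma/R\le1/2$, part (i) follows.

For (ii), apply Lemma 3.1 with $E=\mathrm{ok}\,z_t(\pi)$ and sum over $\pi$. By Lemma 3.2 and part (i), the result is at most

$$\Gamma\Big(\Gamma\sum_j\xi_j+2R\varepsilon\Big)\le\Gamma(4W\Gamma+2)\big(f_J(t)+R\varepsilon\big)\le G\big(f_J(t)+R\varepsilon\big).\qquad\blacksquare$$

For a window $J=[t,t']$, write $f_J=f_J(t)$ for the error that enters it, and

$$d_J=\frac1R\sum_{\alpha\in\mathbb F^\ell}P_J[\mathrm{ok}\,z_t(\alpha),\ \mathrm{bad}\,z_{t'}(\alpha)]$$

for the error created inside it. When a window becomes $r$ times longer, the coefficient relating the two grows only by the factor $8G=r^{o(1)}$.

**Lemma 3.4:** *Let $\delta_h=(8G)^{h+1}r/R$. Every window $J$ of height $h$ satisfies*

$$d_J\le\delta_h\big(f_J+Rr^h\varepsilon\big).$$

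*Proof.* By (3.1), $r\delta_h\le1/2$ for all $h\le H$. We use induction on $h$.

If $J=[t,t+1]$, apply Lemma 3.3(ii) with $i=\ell$ and $\zeta_\alpha=z_{t+1}(\alpha)$. This gives $d_J\le(G/R)(f_J+R\varepsilon)$, which suffices.

Now let $h\ge1$. Write $\sigma_i=z_{t_i}(\alpha)$, let $\mathbb E$ denote the average over $\alpha\in\mathbb F^\ell$, and put

$$\tilde f=f_J+R\varepsilon,\qquad \Delta_i=\mathbb E\,P_J[\mathrm{ok}\,\sigma_0,\ \mathrm{bad}\,\sigma_i].$$

Thus $\Delta_0=0$ and $\Delta_r=d_J$. Both $\sigma_0$ and $\gamma_i$ belong to layer $t_0$. Lemma 3.3(ii), with word lengths $\ell$ and $\ell/4$ respectively, gives

$$\mathbb E\,P_J[\mathrm{ok}\,\sigma_0,\ \mathrm{bad}\,\gamma_i]\le(G/R)\tilde f\qquad\text{for each }i,\tag{3.3}$$

$$\sum_{i=1}^rP_J[\mathrm{ok}\,\gamma_i,\ \mathrm{bad}\,\sigma_0]\le G\tilde f\qquad\text{for each }\alpha.\tag{3.4}$$

*Errors created in the children add up.* The event $(\mathrm{ok}\,\sigma_0,\ \mathrm{bad}\,\sigma_i)$ implies one of

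$$(\mathrm{ok}\,\sigma_0,\ \mathrm{bad}\,\sigma_{i-1}),\qquad(\mathrm{ok}\,\sigma_0,\ \mathrm{bad}\,\gamma_i),\qquad(\mathrm{ok}\,\gamma_i,\ \mathrm{ok}\,\sigma_{i-1},\ \mathrm{bad}\,\sigma_i).$$

By (P2), (P3), (3.3) and $\varepsilon\le\tilde f/R$, we get $\Delta_i\le\Delta_{i-1}+d_{J_i}+(2G/R)\tilde f$. Hence every $\Delta_i$ is at most

$$D=\sum_{i=1}^rd_{J_i}+\frac{2Gr}{R}\tilde f.\tag{3.5}$$

*Little error enters the children.* The event $(\mathrm{ok}\,\gamma_i,\ \mathrm{bad}\,\sigma_{i-1})$ implies $(\mathrm{ok}\,\sigma_0,\ \mathrm{bad}\,\sigma_{i-1})$ or $(\mathrm{ok}\,\gamma_i,\ \mathrm{bad}\,\sigma_0)$. By (P2), (P3) and (3.4),

$$\sum_{i=1}^rf_{J_i}\le rD+G\tilde f+r\varepsilon\le rD+2G\tilde f.\tag{3.6}$$

Put $\delta=\delta_{h-1}$, and note that $r/R\le\delta$. Substituting the induction hypothesis and (3.6) into (3.5) gives

$$D\le\delta\big(rD+4G\tilde f+Rr^h\varepsilon\big).$$

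Since $r\delta\le1/2$,

$$d_J\le D\le8G\delta\Big(f_J+R\varepsilon+\frac{Rr^h\varepsilon}{4G}\Big)\le\delta_h\big(f_J+Rr^h\varepsilon\big).\qquad\blacksquare$$

We can now state the main result of the chapter. Let $p_{j,0}$ and $p_{j,1}$ be the two entries of the table of $\{u_{T'}(j)\}$. Let $u^*$ be the true last layer.

**Theorem 3.1** *For all sufficiently large $T$, a parallel algorithm of polylogarithmic depth maps each narrow circuit of length $T$ to a table LP with the following properties.*

*(i) $T^2/2\le m\le n\le T^2\,2^{O((\log T)^{0.9})}$, and $A$ has $O(n\log n)$ nonzero entries. The data $A$ and $b$ depend only on $T$.*

*(ii) The optimal value is $0$.*

*(iii) Every $x\ge0$ satisfies*

$$\sum_{j=1}^Wp_{j,\,1-u^*(j)}\le T^{3/2}\big(c^Tx+\|Ax-b\|_1\big).$$

*Proof.* (i) There are $r^i$ windows at distance $i$ from the root, and the address of each has at most $r^i$ assignments. A window has at most $(r+1)2WR=R^{O(1)}$ wires, each with at most $R$ values. The total number of table entries is therefore at most

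$$\sum_{i=0}^Hr^{2i}R^{O(1)}=T^2R^{O(1)}.$$

Each $U\in\mathcal U$ has at most $H+5$ wires. So the numbers of rows and of nonzeros in $M$ are at most $2(H+5)$ times the number of table entries. Since $\log R=O(L^{0.9})$, the upper bounds follow.

For the lower bound, consider the windows of height $0$ that are reached from the root without ever taking a first child. There are $(r-1)^H\ge T'/2$ of them. Their addresses are distinct, and each consists of $H$ wires from different layers. Adjoining one bit wire to such an address gives $r^H=T'$ rows of $M$. Hence $m\ge T^2/2$, and $m\le n$ by Lemma 2.1.

The gates enter only through $\bar c$. Each variable and each row has a name of $O(\log T)$ bits, made of a window, a bounded number of wires and an assignment. Each entry of the data is computed from these names and the circuit in polylogarithmic depth. Repeated sets $U$ are removed by pairwise comparison, and the field is found by exhaustive search over the $T^{o(1)}$ binary polynomials of degree $\ell$.

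(ii) Put mass $1$ on the true assignment in each table, and set $g^\pm=0$. This point is feasible and has cost $0$. All costs are nonnegative.

(iii) Let $J$ be the root, whose address is empty. A bad input bit violates its gate, so $P_J[\mathrm{bad}\,u_0(j)]\le\varepsilon$. Lemma 3.1 then gives $f_J\le\Gamma(W+2)\varepsilon\le R\varepsilon$. By (P2), Lemma 3.4 and $\delta_H\le1$,

$$f_J(T')\le f_J+d_J+\varepsilon\le4RT'\varepsilon.$$

By Lemma 3.3(i),

$$p_{j,\,1-u^*(j)}=P_J[\mathrm{bad}\,u_{T'}(j)]\le20RT'\varepsilon.$$

Finally, $\|Mp\|_1\le e^T(g^++g^-)+\|Ax-b\|_1$, so $\varepsilon\le5(c^Tx+\|Ax-b\|_1)$. Summing over $j$ gives the claim with the factor $100WRT'=T^{1+o(1)}\le T^{3/2}$. $\blacksquare$

## 3.4 Summary

A narrow circuit of length $T$ fits in a table LP of size $T^{2+o(1)}$. Suboptimality and infeasibility are amplified by only $T^{1+o(1)}$ on the way to the output. Assumption (A1) has not been used.

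# Chapter 4. Lower Bounds for Solving the LP and Selecting $Q$

## 4.1 The Number of Iterations

We say that an algorithm solves LPs *to accuracy $1/n$* if it performs one of the following two tasks.

* **(a)** It returns a number within $1/n$ of OPT.
* **(b)** It returns $x\ge0$ with $\|Ax-b\|_1\le1/n$ and $c^Tx\le\mathrm{OPT}+1/n$.

Task (b) is the natural goal of an infeasible method.

**Theorem 4.1** *Let $0<\beta<1/2$. Suppose a parallel algorithm of depth $O(n^{1/2-\beta})$ solves to accuracy $1/n$ all table LPs with $O(n\log n)$ nonzeros. Then narrow circuits can be evaluated in depth $T^{1-2\beta+o(1)}$. Under (A1), no such algorithm exists.*

*Proof.* Form the LP of Theorem 3.1, for which $T^2/2\le n\le T^{2+o(1)}$. One call to the algorithm has depth $T^{1-2\beta+o(1)}$. It remains to show that one call determines $u^*(1)$.

In task (b), Theorem 3.1(iii) gives $p_{1,\,1-u^*(1)}\le2T^{3/2}/n<1/4$, while $p_{1,0}+p_{1,1}\ge1-1/n$. The larger of the two entries identifies $u^*(1)$.

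In task (a), first raise the cost of $p_{1,0}$ from $0$ to $1$. The result is again a table LP. If $u^*(1)=1$, its optimal value is still $0$. If $u^*(1)=0$, every feasible point satisfies

$$1=p_{1,0}+p_{1,1}\le T^{3/2}\big(p_{1,0}+c^Tx\big),$$

where $c$ is the original cost vector. The new optimal value is then at least $T^{-3/2}>2/n$, and the returned number separates the two cases. $\blacksquare$

**Corollary 4.1** *Suppose (A1) holds, and fix $\beta>0$ and $a\ge1$. No iterative method, in the sense of Section 2.2, solves all table LPs to accuracy $1/n$ in $O(n^{1/2-\beta})$ iterations. Nor does one solve all table LPs with $n\ge m^a$ to that accuracy in $m^{1/2-\beta}n^{o(1)}$ iterations.*

*Proof.* Composing the iterations gives a parallel algorithm whose depth exceeds the iteration count by a factor $n^{o(1)}$. The first claim follows from Theorem 4.1.

For the second, append to the LP in that proof one more table, with $\lceil(m+1)^a\rceil$ entries of cost zero. This adds one row, keeps $n$ polynomial in $T$, and changes nothing else in the argument. $\blacksquare$

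The reduction is deterministic and makes a single call. Both results therefore extend to bounded-error randomized algorithms, if (A1) is assumed for such algorithms.

## 4.2 Selection of $Q$

A sufficient working set carries much less information than a solution, since it may contain most of the columns. We show that a fast rule for finding one would still evaluate circuits. The rule is used to prune lists of guesses for intermediate layers.

Fix a layer $t\le T$. Replace all later layers by copies of layer $t$, and form the LP of Theorem 3.1. Now $u^*$ is the true value of $u_t$.

Given a nonempty list $\mathcal C\subseteq\{0,1\}^i$ with $i\le W$, add a table of variables $\lambda_v$, for $v\in\mathcal C$, with cost $0$. Also add the rows

$$\sum_{v\in\mathcal C:\ v_j=1}\lambda_v-p_{j,1}+\rho_j^+-\rho_j^-=0,\qquad j=1,\dots,i,\tag{4.1}$$

where the variables $\rho_j^\pm\ge0$ have cost $1$. The result is a table LP, which we call $\mathrm{LP}(t,\mathcal C)$.

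**Lemma 4.1:** *If $\mathcal C$ contains the true prefix $v^*=(u^*(1),\dots,u^*(i))$, then every sufficient working set for $\mathrm{LP}(t,\mathcal C)$ contains the column of $\lambda_{v^*}$.*

*Proof.* The true assignment, with $\lambda_{v^*}=1$, is feasible and has cost $0$. Suppose a sufficient set omits this column. Then some feasible point has $\lambda_{v^*}=0$ and cost at most $1/n$.

Every other $v\in\mathcal C$ differs from $v^*$ in some position. By (4.1) and Theorem 3.1(iii),

$$1\le\sum_{j\le i}\ \sum_{v:\ v_j\ne v^*_j}\lambda_v\le\sum_{j\le i}\big(p_{j,\,1-u^*(j)}+\rho_j^++\rho_j^-\big)\le\frac{T^{3/2}}n.$$

This contradicts $n\ge T^2/2$. $\blacksquare$

The lemma allows us to build a short list that contains the true layer.

**The List Algorithm**

```
Input: a narrow circuit, a layer t, a selection rule, a bound N.
Initialize: C = { empty string }.
Main Algorithm:
for i = 1, ..., W
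    Extend the list: replace each v in C by v0 and v1.
    while |C| > N
        Select: apply the rule to LP(t, C), obtaining Q.
        Prune: delete from C each v whose column is not in Q.
    end(while)
end(for)
```

**Theorem 4.2** *Fix $0<\theta<1$, $a\ge1$ and $0<\beta\le1/4$. Suppose a parallel algorithm of depth $m^{1/2-\beta}n^{o(1)}$ returns, for every table LP with $\theta n\ge m^a$, a sufficient working set with $|Q|\le\theta n$. Then narrow circuits can be evaluated in depth $T^{1-2\beta+o(1)}$. Under (A1), no such algorithm exists.*

Such a working set always exists, because an optimal basis has $m\le\theta n$ columns.

*Proof.* Let $n_1$ be $2W$ plus the number of columns in Theorem 3.1. Then $\mathrm{LP}(t,\mathcal C)$ has $m\le n_1=T^{2+o(1)}$ and $|\mathcal C|\le n\le|\mathcal C|+n_1$. Run the List Algorithm with

$$N=\left\lceil\frac{2n_1^a}{\theta(1-\theta)}\right\rceil=T^{O(1)}.$$

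Whenever $|\mathcal C|>N$, we have $\theta n\ge m^a$, so the rule applies. It keeps at most

$$\theta\big(|\mathcal C|+n_1\big)\le\frac{1+\theta}2\,|\mathcal C|$$

members of the list. A list never has more than $2N$ members, so each while loop makes $O(1)$ calls.

By Lemma 4.1, the true prefix is never deleted. The algorithm thus ends with at most $N$ strings, one of which is the true layer $u_t$. Since $W=T^{o(1)}$, its depth is $T^{1-2\beta+o(1)}$. The varying list size causes no difficulty, because circuits for all the polynomially many sizes can be run side by side.

Now cut the circuit into at most $\lceil\sqrt T\rceil$ segments of length at most $\lceil\sqrt T\rceil$, and proceed in three stages.

1. Run the List Algorithm for the first layers of all segments in parallel.
2. Evaluate every segment on every string in its list, in parallel.
3. Starting from $u_0$, pass through the segments in order, looking up each output among the results of stage 2.

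Every lookup succeeds, because each list contains the true layer. Stages 2 and 3 have polynomial size and depth $T^{1/2+o(1)}$. Since $\beta\le1/4$, the total depth is $T^{1-2\beta+o(1)}$. $\blacksquare$

## 4.3 Summary

Under (A1), the exponent $1/2$ is optimal for solving table LPs to accuracy $1/n$. It is also a lower bound for safely discarding any fixed fraction of their columns.

# Chapter 5. Conclusions and Further Study

We have shown that an LP of size $n$, solved only to inverse-polynomial accuracy, can carry out $n^{1/2-o(1)}$ layers of any narrow circuit. Under (A1), this limits all the design choices raised in [18] at once. Within the model of Section 2.2, no selection rule, update strategy or initial point lowers the worst-case iteration exponent below $1/2$. The worst-case gain from constraint reduction must come from cheaper iterations, up to subpolynomial factors.

The results have limits. They are asymptotic, and the threshold on $T$ is far too large for numerical experiments. They concern worst-case LPs and say nothing about typical instances or special classes such as network flows. Corollary 4.1 does not cover methods that use unbounded precision or solve a large LP inside one iteration. We have also not shown that the factor $\log(1/\epsilon)$ must multiply $\sqrt n$.

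The main question for further study is the restriction on width. It comes from the constant $\Gamma$ in Lemma 3.2, which grows by a factor $(8\ell)^\ell$ each time the width doubles. A construction of size $T^{2+o(1)}$ for all circuits of width $T^{o(1)}$ would give the same conclusions under a weaker assumption.

# Bibliography

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.* 2, 2018.

[2] X. Allamigeon, S. Gaubert, and N. Vandame. No self-concordant barrier interior point method is strongly polynomial. *STOC*, 2022.

[3] S. Assadi, N. Karpov, and Q. Zhang. Distributed and streaming linear programming in low dimensions. *PODS*, 2019. arXiv:1903.05617.

[4] S. J. Berkowitz. On computing the determinant in small parallel time using a small number of processors. *Inform. Process. Lett.* 18, 1984.

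[5] D. Boneh, J. Bonneau, B. Bünz, and B. Fisch. Verifiable delay functions. *CRYPTO*, 2018.

[6] A. Condon. A theory of strict P-completeness. *Comput. Complexity* 4, 1994.

[7] G. B. Dantzig and Y. Ye. A build-up interior method for linear programming: affine scaling form. Technical report, Stanford University, 1990.

[8] A. Deza, E. Nematollahi, and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Math. Program.* 113, 2008.

[9] D. Dobkin, R. J. Lipton, and S. Reiss. Linear programming is log-space hard for P. *Inform. Process. Lett.* 8, 1979.

[10] U. Feige and J. Kilian. Making games short. *STOC*, 1997.

[11] Y. T. Kalai, R. Raz, and O. Regev. On the space complexity of linear programming with preprocessing. *ITCS*, 2016.

[12] Y. T. Kalai, R. Raz, and R. D. Rothblum. How to delegate computations: the power of no-signaling proofs. *STOC*, 2014.

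[13] N. Karmarkar. A new polynomial-time algorithm for linear programming. *Combinatorica* 4, 1984.

[14] Y. T. Lee and A. Sidford. Path finding methods for linear programming. *FOCS*, 2014.

[15] C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *J. ACM* 39, 1992.

[16] S. Mehrotra. On the implementation of a primal-dual interior point method. *SIAM J. Optim.* 2, 1992.

[17] S. Mizuno, M. J. Todd, and Y. Ye. On adaptive-step primal-dual interior-point algorithms for linear programming. *Math. Oper. Res.* 18, 1993.

[18] S. O. Nicholls. *Column Generation in Infeasible Predictor-Corrector Methods for Solving Linear Programs.* Ph.D. dissertation, University of Maryland, 2009.

[19] F. A. Potra. An infeasible-interior-point predictor-corrector algorithm for linear programming. *SIAM J. Optim.* 6, 1996.

[20] J. Renegar. A polynomial-time algorithm, based on Newton's method, for linear programming. *Math. Program.* 40, 1988.

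[21] R. L. Rivest, A. Shamir, and D. A. Wagner. Time-lock puzzles and timed-release crypto. Technical report, MIT, 1996.

[22] M. Serna. Approximating linear programming is log-space complete for P. *Inform. Process. Lett.* 37, 1991.

[23] H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* 3, 1990.

[24] A. L. Tits, P.-A. Absil, and W. P. Woessner. Constraint reduction for linear programs with many inequality constraints. *SIAM J. Optim.* 17, 2006.

[25] M. J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Ann. Oper. Res.* 62, 1996.

[26] L. B. Winternitz, S. O. Nicholls, A. L. Tits, and D. P. O'Leary. A constraint-reduced variant of Mehrotra's predictor-corrector algorithm. *Comput. Optim. Appl.* 51, 2012.

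[27] Y. Ye. A "build-down" scheme for linear programming. *Math. Program.* 46, 1990.
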